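\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title[Transonic mean field games]{Transonic solutions of multidimensional stationary mean field games with vanishing potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stationary first-order mean field game on $\T^d$, $d\ge2$, with quadratic Hamiltonian, a nondegenerate decreasing local coupling and potential $\epsilon V$. The mean momentum lies in an explicit window of size $\sqrt\epsilon$ around a critical momentum with rational direction. We assume that the average of $V$ over the hyperplanes orthogonal to this direction has a single, nondegenerate maximum. For small $\epsilon$ we construct a semiconcave solution with one sonic hypersurface and one shock. It converges to the uniform state at the exact rate $\sqrt\epsilon$, and its profile is the weak KAM solution of a one-dimensional averaged problem. For each fixed $K$ and small $\epsilon$, there is no other solution with $D^2u\le K\sqrt\epsilon\, I$.
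\end{abstract}

\maketitle

{\bf Keywords:} Mean field games, regular solutions, critical current, transonic shocks, weak KAM theory

{\bf Mathematics Subject Classification numbers:} 35Q89, 35M10, 76H05

\section{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, model equilibria of large populations of agents. This paper concerns the stationary first-order system
\begin{equation*}
\left\{
\begin{array}{rcl}
\frac12|P+Du|^2+\epsilon V(x)&=&g(m)+\bar H,\\[2pt]
\dv\big(m\,(P+Du)\big)&=&0
\end{array}\right.
\tag*{$(E)_{\epsilon,P}$}
\end{equation*}
on $\T^d=\R^d/\Z^d$. The data are $P\in\R^d$, $\epsilon>0$ and smooth functions $V:\T^d\to\R$ and $g:(0,\infty)\to\R$. The unknowns are $u$, $m$ and the number $\bar H$.

For increasing $g$ the problem is convex and well studied, see \cite{Ev,CG}. For decreasing $g$, Gomes, Nurbekyan and Prazeres \cite{GNP} found in dimension one that the density may be forced to jump. They singled out the \emph{regular} solutions, for which $u_x$ only jumps downwards.

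Cai, Qi, Tan and Su \cite{CQTS} studied the limit $\epsilon\to0$ of these one-dimensional solutions. They obtained the rate $\epsilon$, except when the current $j=m(P+u_x)$ is \emph{critical}, meaning that $\frac{j^2}{2m^2}-g(m)$ is minimal at $m=1$. There the density is discontinuous and their rate is $\sqrt\epsilon$. They left open the higher-dimensional problem and its relation with weak KAM theory. Both papers reduce the system to an algebraic equation, which is impossible when $d\ge2$.

We treat the critical current in every dimension. We call $(u,m,\bar H)$ a \emph{regular solution} of $(E)_{\epsilon,P}$ if
\begin{itemize}
\item[(i)] $u$ is semiconcave and $u(0)=0$;
\item[(ii)] $m$ is a bounded probability density (we put $g(0)=g(0^+)$);
\item[(iii)] the first equation holds almost everywhere, and the second holds in the sense of distributions.
\end{itemize}
Semiconcavity is the multidimensional form of the rule that $u_x$ jumps downwards.

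Fix a unit vector $e$ with rational direction, so that $e\cdot\Z^d=L\Z$ for some $L>0$. Choose $\ell\in\Z^d$ with $e\cdot\ell=L$. Write $x=se+y$ with $y\in e^\perp$, and let $Y=e^\perp/(e^\perp\cap\Z^d)$. Then $\T^d$ is the quotient of $\R\times Y$ by the translation $\ell$. Let $\av{\cdot}$ denote the mean over $Y$. The function $\bar V(s)=\av{V(s,\cdot)}$ is $L$-periodic. We assume:
\begin{itemize}
\item[(A1)] $g$ is strictly decreasing, $c:=\sqrt{-g'(1)}>0$, and $\kappa:=3-g''(1)/c^2>0$;
\item[(A2)] $\bar V$ attains its maximum only on $L\Z$, and $\bar V''(0)<0$.
\end{itemize}
The critical current is $j=c$, and $\kappa>0$ says that $m=1$ is a nondegenerate local minimum of $\frac{c^2}{2m^2}-g(m)$. For example, (A1) holds for $g=-m^\beta$ with $\beta>0$, and for $g=-\log m$. No condition is imposed on $V-\bar V$.

Define the smooth function
\[
p_0(s)=\operatorname{sgn}(s)\sqrt{\tfrac2\kappa\big(\max\bar V-\bar V(s)\big)},\qquad -L<s<L.
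\]
It satisfies $p_0'(0)>0$, and $p_0(s-L)=-p_0(s)$ for $0<s<L$. We consider the momenta
\begin{equation}\label{window}
P=ce+\sqrt\epsilon\,q,\qquad |q\cdot e|<q_*:=\frac{\kappa}{2L}\int_0^Lp_0 .
\end{equation}
Put $\theta=2q\cdot e/\kappa$. By \eqref{window} there is a unique $s_0\in(0,L)$ with $\int_{s_0-L}^{s_0}p_0=\theta L$. Let $U$ be the $L$-periodic function with $U(0)=0$ and $\theta+U'=p_0$ on $(s_0-L,s_0)$. It is the weak KAM solution \cite{Fa} of
\begin{equation}\label{cell}
\tfrac\kappa2(\theta+U')^2+\bar V(s)=\max\bar V .
\end{equation}
Condition \eqref{window} says that $\theta$ is interior to the flat part of the corresponding effective Hamiltonian.

We say that a point is \emph{subsonic}, \emph{sonic} or \emph{supersonic} when $|P+Du|^2+mg'(m)$ is negative, zero or positive there. The system is elliptic at subsonic points and hyperbolic at supersonic points.

\begin{theorem}\label{T1}
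Let $d\ge2$ and assume (A1) and (A2). Let $Q$ be a compact subset of $\{q\in\R^d:|q\cdot e|<q_*\}$, and let $n\ge2$ be an integer. There are $\epsilon_0,C>0$ such that, for $0<\epsilon<\epsilon_0$ and $P=ce+\sqrt\epsilon\,q$ with $q\in Q$, the system $(E)_{\epsilon,P}$ has a regular solution $(u_\epsilon,m_\epsilon,\bar H_\epsilon)$ with $D^2u_\epsilon\le C\sqrt\epsilon\,I$ and the following properties.
\begin{itemize}
\item[(a)] There is a hypersurface $\Sigma=\{s=\sigma(y)\}$, with $\|\sigma-s_0\|_{C^n}\le C\sqrt\epsilon$, such that $u_\epsilon$ is $C^n$ off $\Sigma$ and up to $\Sigma$ from each side. Across $\Sigma$ the density jumps by $2c^{-1}p_0(s_0)\sqrt\epsilon+O(\epsilon)$.
\item[(b)] The sonic points form a hypersurface $\{s=\sigma_{\rm so}(y)\}$ with $|\sigma_{\rm so}|\le C\sqrt\epsilon$. The solution is supersonic for $\sigma_{\rm so}<s<\sigma$, and subsonic in the other component bounded by the two hypersurfaces.
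\item[(c)] We have $|u_\epsilon-\sqrt\epsilon\,U(s)|\le C\epsilon$ on $\T^d$. Where $\operatorname{dist}(s,s_0+L\Z)>C\sqrt\epsilon$,
\[
|Du_\epsilon-\sqrt\epsilon\,U'(s)e|+|m_\epsilon-1+c^{-1}\sqrt\epsilon\,U'(s)|\le C\epsilon .
\]
\item[(d)] Let $j=\int_{\T^d} m_\epsilon(P+Du_\epsilon)\cdot e$, and let $P'$ be the projection of $P$ on $e^\perp$. Then
\begin{align*}
\bar H_\epsilon&=\tfrac12|P|^2-g(1)+\epsilon\int_{\T^d}\Big(V+\tfrac{\kappa-2}{2}U'^2\Big)+O(\epsilon^{3/2})\\
&=\min_{m\text{ near }1}\Big(\frac{j^2}{2m^2}-g(m)\Big)+\tfrac12|P'|^2+\epsilon\max\bar V+O(\epsilon^{3/2}).
\end{align*}
\end{itemize}
\end{theorem}

The last formula is the critical value of \cite{GNP,CQTS}, with $\max V$ replaced by $\max\bar V$ and the transverse kinetic energy added.

Weak KAM solutions of the uncoupled equation with potential $\epsilon V$ have semiconcavity constant $O(\sqrt\epsilon)$. At this scale we also have uniqueness.

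\begin{theorem}\label{T2}
Under the assumptions of Theorem~\ref{T1}, for every $K>0$ there is $\epsilon_1>0$ with the following property. If $0<\epsilon<\epsilon_1$ and $P=ce+\sqrt\epsilon\,q$ with $q\in Q$, then every regular solution of $(E)_{\epsilon,P}$ with $D^2u\le K\sqrt\epsilon\,I$ equals $(u_\epsilon,m_\epsilon,\bar H_\epsilon)$.
\end{theorem}

Nothing is assumed about the singular set of the competing solution. Its piecewise smoothness, and the presence of exactly one shock, are conclusions.

The system $(E)_{\epsilon,P}$ also describes steady potential flow of a gas with enthalpy $-g$ under the force $-\epsilon DV$. In this language, Theorem~\ref{T1} gives a periodic version of the complete de Laval pattern of \cite[\S147]{CoF}: smooth acceleration through the sound speed, followed by a shock back to subsonic flow.

The multidimensional results we know of treat the two halves of this pattern separately. For transonic shocks with a prescribed supersonic inflow see \cite{CF,BF}. For smooth accelerating flows see \cite{Ku,WaX,WX1} and, with an external force, \cite{WX2}. The uniqueness theorems of \cite{CY,LY} compare solutions already known to consist of a supersonic and a subsonic part separated by a shock front. Here no inflow is prescribed, the two halves determine each other, and the shock strength tends to zero with $\epsilon$.

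Our proofs use several classical ideas. The sonic transition is obtained from a multiplier estimate in the spirit of \cite{Ku,WX1} and from Kato's method for locally coercive equations \cite{Ka}. For uniqueness we use relative entropy \cite{Da,Di} away from the shock. Near the shock we test with a primitive of the difference of two solutions. This use of a one-sided bound goes back to Oleinik \cite{Ol}; see \cite{Co} for a uniqueness theorem in plane small disturbance flow. The main new step is Lemma~\ref{slab}, which closes this estimate across a change of type without information on the competing shock.

\begin{Remark}
For a residual set of $V\in C^\infty(\T^d)$, (A2) holds for every rational $e$ after a translation, since each map $V\mapsto\bar V$ is continuous and open. The theorems then apply around a dense set of points of the sphere $|P|=c$, with constants depending on $e$. We make no claim for irrational $e$ or for $|q\cdot e|\ge q_*$, and we do not prove uniqueness without the bound on $D^2u$.
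\end{Remark}

Section~\ref{S2} rescales the system. Section~\ref{S3} constructs the solution, and Section~\ref{S4} proves Theorem~\ref{T2}. Section~\ref{S5} derives the convergence rate and completes the proof of Theorem~\ref{T1}.

\section{Critical mean field games}\label{S2}

Dividing $u,P$ by $c$ and $\epsilon,g,\bar H$ by $c^2$, we may assume $c=1$. This changes neither $q$, $\kappa$ nor $K$. We may also assume $\max\bar V=0$. Throughout, $\epsilon$ is small, and the positive constants $C,c_0$ are independent of $\epsilon$ and of $q\in Q$. We set
\[
\delta=\epsilon^{1/2},\qquad \eta=\epsilon^{1/4},\qquad s_1=s_0-L,\qquad p_*=p_0(s_0)=-p_0(s_1)>0 .
\]
For a vector, the index $1$ denotes its $e$-component and a prime its projection on $e^\perp$. We write
\[
\nabla'=\eta^{-1}D_y,\qquad\nabla=(\partial_s,\nabla'),\qquad w^\perp=w-\av w .
\]
The Poincar\'e inequality on $Y$ gives
\begin{equation}\label{poinc}
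\|w^\perp\|_{L^2(Y)}+\|D_yw\|_{L^2(Y)}\le C\eta\|\nabla'w\|_{L^2(Y)} .
\end{equation}

We introduce new unknowns $\Phi$ and $h$ by
\begin{equation}\label{scale}
u=\delta(\Phi-\theta s),\qquad \bar H=\tfrac12|P|^2-g(1)+\epsilon h .
\end{equation}
Thus $\Phi(x+\ell)=\Phi(x)+\theta L$. We write $\xi=(p,\xi')=D\Phi$.

\begin{lemma}\label{red}
Let $D\Phi$ and $h$ take values in a fixed bounded set. For small $\epsilon$, the first equation of $(E)_{\epsilon,P}$ determines $m$. The second equation and the condition $\int m=1$ become
\begin{equation}\label{sys}
\dv J[\Phi]=0,\qquad h=\int_{\T^d}\mathcal H(V,D\Phi,h),
\end{equation}
where $J[\Phi]=J(V,D\Phi,h)$ and
\begin{align*}
J&=\delta^{-1}(0,\xi')-D_\xi F,\\
F&=\tfrac\kappa6p^3+Vp+\tfrac12(p-\theta)|q'+\xi'|^2+\delta F_1,\\
\mathcal H&=V+\tfrac{\kappa-2}2(p-\theta)^2+\tfrac12|\xi'|^2+\delta\mathcal H_1 .
\end{align*}
Here $F_1$ and $\mathcal H_1$ are smooth functions of $(V,\xi,h,q,\delta)$ up to $\delta=0$.
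\end{lemma}

\begin{proof}
The first equation reads
\[
g(m)=g(1)+\delta(p-\theta)+\delta^2\big(q\cdot(\xi-\theta e)+\tfrac12|\xi-\theta e|^2+V-h\big).
\]
The first two derivatives of $g^{-1}$ at $g(1)$ are $-1$ and $3-\kappa$. Hence
\begin{equation}\label{m}
m=1-(\delta e+\delta^2q)\cdot(\xi-\theta e)+\delta^2(h-\mathcal H).
\end{equation}
Since $\xi-\theta e$ has zero mean, this gives the equation for $h$. Multiplying \eqref{m} by $P+Du=e+\delta(q+\xi-\theta e)$ and using $q_1=\kappa\theta/2$, we find
\begin{equation}\label{cur}
m(P+Du)=P+\delta^2\big(h+\tfrac\kappa2\theta^2+\tfrac12|q'|^2\big)e+\delta^2J .
\end{equation}
The left side is a gradient in $\xi$, because $m$ is a function of $|P+Du|^2$ for fixed $V$ and $h$. So the Taylor remainder in $J$ is a gradient too, and this defines $F_1$.
\end{proof}

Let $\Phi_1\in C^\infty(\T^d)$ solve $\Delta_y\Phi_1=\partial_s(V-\bar V)$ with $\av{\Phi_1}=0$, and put
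\[
\Phi_0=\int_0^sp_0+\delta\Phi_1\qquad\text{on }(-L,L)\times Y .
\]
Since $\frac\kappa2p_0^2+\bar V=0$, we have $\dv J[\Phi_0]=O(\delta)$, with all derivatives, on compact sets.

\section{Existence of a transonic solution}\label{S3}

Fix an integer $k>n+\frac d2+4$ and a compact interval $I_0\subset(-L,L)$ containing $[s_1,s_0]$ in its interior. Put
\[
h_*=\int_{\T^d}\big(V+\tfrac{\kappa-2}2U'^2\big).
\]

\subsection{The sonic transition}
We first solve the equation on $I_0\times Y$ without boundary conditions. We allow a source $f$, which will later absorb a gluing error.

\begin{prop}\label{sonic}
Let $|h-h_*|\le1$, and let $f$ be supported in the interior of $I_0\times Y$ with $\|f\|_{H^k}\le\delta$. There is a solution $\Psi=\Phi_0+w$ of $\dv J[\Psi]=f$ on $I_0\times Y$ with
\[
\|w\|_{H^k}+\|\nabla w\|_{H^k}\le C\delta .
\]
It can be chosen so that $(f,h)\mapsto w$ is continuous from $L^2\times\R$ to $H^k$.
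\end{prop}

\begin{proof}
We extend the problem to the closed manifold $\mathcal C=(\R/2L\Z)\times Y$. Let $\mathcal T$ be the space of functions $w=ts+w_1$, where $t\in\R$ and $w_1\in C^\infty(\mathcal C)$ has zero mean. For such $w$, both $Dw$ and $w^\perp$ are functions on $\mathcal C$.

\textbf{Step 1. A multiplier.} Let $I_1\subset(-L,L)$ be a compact interval containing $I_0$ in its interior. Choose smooth $2L$-periodic functions $p_1$, $b>0$ and $\beta\ge0$ such that $p_1=p_0$ and $b=\exp(-\Lambda s^2/2)$ on $I_1$, and $\beta=0$ on $I_0$. Put $\alpha=\kappa p_1$ and $\psi=\frac12b'+\vartheta$, with constants $\Lambda,\vartheta>0$ to be chosen. Define
\begin{align*}
\mathcal Lw&=(\alpha w_s)_s+\beta w_s-\delta^{-1}\Delta_yw+2q'\cdot D_yw_s+(p_1-\theta)\Delta_yw,\\
Mw&=bw_s+\psi w^\perp .
\end{align*}
For $0\le i\le k$ and $z\in\mathcal T$, integration by parts and \eqref{poinc} give
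\begin{multline*}
\int_{\mathcal C}(\mathcal Lz+i\alpha'z_s)Mz
=\int_{\mathcal C}\Big[(i+\tfrac12)\alpha'b-\tfrac12\alpha b'+\beta b\Big]z_s^2\\
-\int_{\mathcal C}\alpha\psi\,(z_s^\perp)^2+\vartheta\int_{\mathcal C}|\nabla'z|^2+O(\eta)\|\nabla z\|_{L^2}^2 .
\end{multline*}
On $I_1$ the bracket is at least $b\,[(i+\frac12)\alpha'+\frac12\Lambda s\alpha]$. Since $\alpha'(0)>0$ and $s\alpha>0$ for $s\ne0$, this is positive for all $i\le k$ once $\Lambda$ is large. On $I_1$ we also have $-\alpha\psi\ge-\vartheta|\alpha|$. We fix $\vartheta$ small, and then $\beta$ large outside $I_1$. As $\av{(z_s^\perp)^2}\le\av{z_s^2}$, we obtain
\begin{equation}\label{coer0}
\int_{\mathcal C}(\mathcal Lz+i\alpha'z_s)Mz\ge c_0\|\nabla z\|^2_{L^2}.
\end{equation}

\textbf{Step 2. Higher derivatives.} For a multi-index $\gamma$, let $\gamma_1$ be the number of $s$-derivatives. Put
\[
\mathcal B(\phi,w)=\sum_{|\gamma|\le k}\omega^{\gamma_1}\int_{\mathcal C}\partial^\gamma \phi\;M\partial^\gamma w .
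\]
With $z=\partial^\gamma w$, the difference $\partial^\gamma\mathcal Lw-\mathcal Lz-\gamma_1\alpha'z_s$ consists of two kinds of terms. Those of the first kind are bounded multiples of $\partial^{\tilde\gamma}w_s$ with $|\tilde\gamma|\le k$ and $\tilde\gamma_1<\gamma_1$. They are absorbed by Young's inequality if $\omega>0$ is small. Those of the second kind come from $(p_1-\theta)\Delta_y$. They have order at most $k+1$ and contain $D_y$, so their $L^2$ norm is $O(\eta)\|\nabla w\|_{H^k}$. Hence, for a fixed small $\omega$,
\begin{equation}\label{coer}
\mathcal B(\mathcal Lw,w)\ge c_0\|\nabla w\|_{H^k}^2,\qquad w\in\mathcal T .
\end{equation}

\textbf{Step 3. The nonlinear terms.} Let $\chi(s)$ be a cutoff which equals $1$ on $I_0$ and is supported in $I_1$. Let $B_0(s)$ be the value of $D^2_\xi F$ at $\xi=p_0(s)e$, $\delta=0$. Define
\begin{align*}
\mathcal G(x,\zeta)&=\chi\,\big[D_\xi F(V,D\Phi_0+\zeta,h)-D_\xi F(V,D\Phi_0,h)-B_0\zeta\big],\\
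N(w)&=\mathcal Lw+\dv\mathcal G(x,Dw)+f-\chi\dv J[\Phi_0].
\end{align*}
On $I_0\times Y$ we have $N(w)=f-\dv J[\Phi_0+w]$.

Suppose $\|\nabla w\|_{H^k}\le A\delta$. Then $\dv\mathcal G=E:D^2w+E_0$, where $E$ is symmetric, $\|E\|_{H^k}\le C_A\delta$ and $\|E_0\|_{H^k}\le C_A\delta\|Dw\|_{H^k}$. By the symmetry of $E$,
\[
\int (E:D^2z)\,bz_s=-\int z_s\dv(bE)\cdot Dz+\tfrac12\int(bE)_sDz\cdot Dz .
\]
One integration by parts also handles the factor $\psi z^\perp$, so
\begin{equation}\label{pert}
\Big|\int (E:D^2z)\,Mz\Big|\le C\|E\|_{C^1}\|Dz\|_{L^2}^2 .
\end{equation}
We also have the commutator estimate $\|[\partial^\gamma,E]D^2w\|_{L^2}\le C\|E\|_{H^k}\|Dw\|_{H^k}$. Therefore
\[
\mathcal B(N(w),w)\ge(c_0-C_A\delta)\|\nabla w\|_{H^k}^2-C\delta\|\nabla w\|_{H^k}.
\]
For a fixed large $A$ and small $\epsilon$, this is positive when $\|\nabla w\|_{H^k}=A\delta$.

\textbf{Step 4. Solving the equation.} Let $\mathcal T_l\subset\mathcal T$ be the subspace where $w_1$ is a trigonometric polynomial of degree at most $l$. Brouwer's theorem gives $w^l\in\mathcal T_l$ with $\|\nabla w^l\|_{H^k}\le A\delta$ and $\mathcal B(N(w^l),\varphi)=0$ for all $\varphi\in\mathcal T_l$. A subsequence converges in $C^2$ to some $w$ with the same bound, and
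\[
\int_{\mathcal C} N(w)\,\mathcal M\varphi=0\quad\text{for all }\varphi\in\mathcal T,\qquad
\mathcal M=\sum_{|\gamma|\le k}(-1)^{|\gamma|}\omega^{\gamma_1}\partial^\gamma M\partial^\gamma .
\]
On each Fourier mode in $y$, $\mathcal M$ is an ordinary differential operator on the circle, with nonvanishing leading coefficient $\pm\omega^kb$. On the zero mode we regard it as acting on $\varphi_s$, which is an arbitrary periodic function. Such an operator has index zero. It is injective by \eqref{coer}, and hence onto. Thus $\mathcal M\mathcal T$ is dense in $L^2(\mathcal C)$, and $N(w)=0$.

Finally, take two solutions in this ball, with data $(f_1,h_1)$ and $(f_2,h_2)$. Their difference $z$ satisfies
\[
\|\mathcal Lz+\dv(E\,Dz)\|_{L^2}\le \|f_1-f_2\|_{L^2}+C|h_1-h_2|
\]
for some symmetric $E$ with $\|E\|_{C^1}\le C\delta$. By \eqref{coer0} and \eqref{pert}, $\|\nabla z\|_{L^2}$ is bounded by a multiple of the right side. This gives uniqueness in the ball and, by interpolation, continuity.
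\end{proof}

\subsection{The shock}
We now join the supersonic end of $\Psi$ to its subsonic end.

\begin{prop}\label{shock}
There are a Lipschitz solution $(\Phi,h)$ of \eqref{sys} and a hypersurface $\Sigma=\{s=\sigma(y)\}$, with $\|\sigma-s_0\|_{C^n}\le C\delta$, such that the following holds. On the fundamental domain $\Omega$ between $\Sigma-\ell$ and $\Sigma$, we have $\Phi\in C^n(\overline\Omega)$ and
\begin{equation}\label{est}
D\Phi=p_0e+O(\delta),\qquad D^2\Phi=p_0'\,e\otimes e+O(\eta),\qquad h=h_*+O(\delta).
\end{equation}
Moreover $D^2\Phi\le CI$ on $\R\times Y$.
\end{prop}

\begin{proof}
Let $r_0>0$ be small and put $S_0=[s_1+r_0,s_1+2r_0]\times Y$. Let $\mathcal K$ be the set of pairs $(f,h)$ with
\[
\operatorname{supp}f\subset S_0,\qquad\int f=0,\qquad\|f\|_{C^{k,1/2}}\le\delta^2,\qquad|h-h_*|\le1 .
\]
It is convex, and compact in $C^0\times\R$. Given $(f,h)\in\mathcal K$, let $\Psi$ be given by Proposition~\ref{sonic}.

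\textbf{Step 1. The free boundary problem.} Near $s=s_1$, the incoming supersonic state is $\Psi^-(x)=\Psi(x+\ell)-\theta L$. Write $\hat J=(J_1,\eta J')$, so that $\dv J=\nabla\cdot\hat J$, and put $Z=\hat J[\Psi^-]-\hat J[\Psi]$. Since $p_0(s+L)=-p_0(s)$ there, we have in $C^{n+3}$
\begin{equation}\label{Z}
\Psi^--\Psi=2\int_{s_1}^s|p_0|+O(\delta),\qquad Z_1=O(\delta),\qquad Z'=O(\eta).
\end{equation}
Also $\nabla\cdot Z=0$ near $s=s_1$, and $\av{Z_1}=0$ because $\int f=0$.

Put $s=s_1+\eta t$. We look for a front $t=\varsigma(y)$, and for a correction $\eta z(t,y)$ to $\Psi$ behind it. In Steps 1 and 2, $D$ and $\dv$ refer to $(t,y)$. We have
\[
\hat J[\Psi+\eta z]-\hat J[\Psi]=A_0Dz+\mathcal R(t,y,Dz),\qquad A_0=\operatorname{diag}(\kappa p_*,I).
\]
Here $\mathcal R(t,y,0)=0$. For $|s-s_1|\le4r_0$, the linear part of $\mathcal R$ in $Dz$ is $O(r_0+\eta)$ in $C^{n+3}$, and the higher derivatives in $Dz$ are bounded. We cut $\mathcal R$ off in $3r_0\le s-s_1\le4r_0$, so that it is defined for all large $t$. The problem is
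\[
\begin{aligned}
&\dv(A_0Dz+\mathcal R)=0&&\text{for }t>\varsigma,\\
&(A_0Dz+\mathcal R-Z)\cdot(1,-D_y\varsigma)=0,\quad \eta z=\Psi^--\Psi&&\text{for }t=\varsigma .
\end{aligned}
\]
The boundary conditions express continuity of the normal flux and of the potential.

\textbf{Step 2. Its solution.} We flatten the front by the volume-preserving shift $t\mapsto t-\varsigma(y)$. The problem becomes
\begin{equation}\label{flat}
\begin{aligned}
&\dv(A_0Dz+R)=0&&\text{for }t>0,\\
&(A_0Dz+R)_1=\phi,\quad 2p_*\varsigma-z=\phi_0&&\text{for }t=0.
\end{aligned}
\end{equation}
Here $R(z,\varsigma)$ collects $\mathcal R$ and the terms containing $D_y\varsigma$, and $R(0,\varsigma)=0$. The boundary data are
\[
\phi=Z\cdot(1,-D_y\varsigma),\qquad \phi_0=2p_*\varsigma-\eta^{-1}(\Psi^--\Psi),
\]
both evaluated at $s=s_1+\eta\varsigma(y)$. By the divergence theorem, $\av\phi=0$ for every $\varsigma$.

Fix a small $\nu_0>0$. We use the norm $\|\exp(\nu_0t)z\|_{C^{n,1/2}}$ for $z$, the same weight with $C^{n-1,1/2}$ for $R$, the $C^{n,1/2}$ norm for $\varsigma$ and $\phi_0$, and the $C^{n-1,1/2}$ norm for $\phi$.

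For prescribed $R,\phi,\phi_0$ with $\av\phi=0$, the linear problem \eqref{flat} has a bounded solution operator in these norms. Indeed, $\av z$ is the decaying solution of $\kappa p_*\av z_t=-\av{R_1}$. The part $z^\perp$ solves a Neumann problem with constant coefficients, which is coercive by the Poincar\'e inequality on $Y$. Weighted energy estimates and Schauder estimates bound it. The last condition in \eqref{flat} then gives $\varsigma$.

On a ball of radius $A\eta$, and for $\epsilon$ small in terms of $A$, the map $(z,\varsigma)\mapsto(R,\phi,\phi_0)$ has Lipschitz constant at most $Cr_0+C_A\eta$. By \eqref{Z}, its value at the origin is $O(\eta)$. We fix $r_0$ small and $A$ large. The contraction principle gives a solution with $\|\varsigma\|\le C\eta$, depending continuously on $(f,h)$. Now \eqref{Z} gives $\phi=O(\delta)$. Since $R(0,\varsigma)=0$, the linear estimate improves to
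\begin{equation}\label{z}
\|\exp(\nu_0t)z\|_{C^{n,1/2}}\le C\delta .
\end{equation}

\textbf{Step 3. Gluing.} Let $\Sigma$ be the translate of the front by $\ell$. Let $\chi(s)$ be a cutoff which equals $1$ for $s\le s_1+r_0$ and $0$ for $s\ge s_1+2r_0$. On $\Omega$ define
\[
\Phi=\Psi+\chi\eta z,\qquad f^\sharp=\dv\big(J[\Psi]-J[\Phi]\big).
\]
Extend $\Phi$ by $\Phi(x+\ell)=\Phi(x)+\theta L$, and put $h^\sharp=\int_{\T^d}\mathcal H(V,D\Phi,h)$. Both $\Phi$ and the normal component of $J[\Phi]$ are continuous across $\Sigma$. Proposition~\ref{sonic} and \eqref{z} give the first two estimates in \eqref{est}, and hence $h^\sharp=h_*+O(\delta)$.

The function $f^\sharp$ is supported in $S_0$. Its integral vanishes, because the flux of $A_0Dz+\mathcal R$ through each section equals $\av\phi=0$.

For $r_0/2\le s-s_1\le3r_0$, both $\Psi/\eta$ and $\Psi/\eta+z$ solve a uniformly elliptic equation in $(t,y)$ with right side $\eta f$. Their gradients are bounded in $C^1$. By interior Schauder estimates they are bounded in $C^{k+1,1/2}$ near $S_0$. The difference $z$ solves a homogeneous linear elliptic equation with coefficients bounded in this space. So \eqref{z} yields
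\[
\|f^\sharp\|_{C^{k,1/2}}\le\eta^{-C}\exp(-c_0/\eta)\le\delta^2 .
\]
Thus $(f,h)\mapsto(f^\sharp,h^\sharp)$ maps $\mathcal K$ continuously into itself. By Schauder's theorem it has a fixed point. There $\dv J[\Phi]=f-f^\sharp=0$, so \eqref{sys} holds.

Finally, $\Phi$ is continuous and $\Phi_s$ jumps by $-2p_*+O(\delta)$ across $\Sigma$. Hence the singular part of $D^2\Phi$ is nonpositive, and $D^2\Phi\le CI$.
\end{proof}

\section{Uniqueness of regular solutions}\label{S4}

From now on $(\tilde\Phi,\tilde h)$ denotes the solution of Proposition~\ref{shock}, and $\tilde\xi=(\tilde p,\tilde\xi')=D\tilde\Phi$. Let $(\Phi,h)$ correspond through \eqref{scale} to a regular solution with $D^2\Phi\le KI$. Increasing $K$, we may assume $D^2\tilde\Phi\le KI$ too. Constants may now depend on $K$. The symbol $o(1)$ refers to $\epsilon\to0$, uniformly in $q$ and $\Phi$.

The gradient of a semiconcave function has bounded variation. We use the chain rule and the slicing theory for such functions \cite[\S\S3.10--3.11]{AFP}.

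\subsection{Consequences of semiconcavity}

\begin{lemma}\label{apriori}
We have $|D\Phi|+|h|\le C$, so $(\Phi,h)$ solves \eqref{sys}. Moreover $p=p_0+o(1)$ uniformly on compact subsets of $(s_1,s_0)\times Y$.
\end{lemma}

\begin{proof}
Periodicity and semiconcavity give $|Du|\le C\delta$. So $g(m)$ has oscillation $O(\delta)$. By (A1) and $\int m=1$, we get $m=1+O(\delta)$ and $\int g(m)=g(1)+O(\delta^2)$. Integrating the first equation of $(E)_{\epsilon,P}$ gives $|h|\le C$.

Along any sequence $\epsilon\to0$, pass to a subsequence on which $q$ converges and $\Phi\to\Phi_\infty$ locally uniformly. By semiconcavity, $D\Phi\to D\Phi_\infty$ almost everywhere, and locally uniformly on open sets where $\Phi_\infty$ is $C^1$. The equation
\begin{equation}\label{lap}
\Delta_y\Phi=\delta\dv D_\xi F
\end{equation}
shows that $\Phi_\infty$ depends only on $s$. Its derivative $p_\infty$ is $L$-periodic, has mean $\theta$, and has no upward jumps. Since $\av{J_1}$ is constant in $s$, the function $\frac\kappa2p_\infty^2+\bar V$ is a constant, necessarily nonnegative.

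By \eqref{window}, $p_\infty$ must change sign. It can pass from negative to positive values only through zero. So the constant is $0$, and this passage occurs only on $L\Z$. Therefore, on $(0,L)$, $p_\infty$ equals $p_0$ up to some point and $-p_0$ afterwards. The value of the mean shows that this point is $s_0$.
\end{proof}

Let $w$ be $\Phi-\tilde\Phi$ minus a constant, to be chosen below. It is a function on $\T^d$. Put
\begin{align*}
G&=J(V,\xi,h)-J(V,\tilde\xi,h)=\delta^{-1}(0,D_yw)-B\,Dw,\\
R&=J(V,\tilde\xi,h)-J(V,\tilde\xi,\tilde h),
\end{align*}
where $B=\int_0^1D^2_\xi F(V,\tilde\xi+tDw,h)\,dt$. Then
\begin{equation}\label{diff}
\dv(G+R)=0\ \text{ on }\T^d,\qquad |R|+|DR|\le C\delta|h-\tilde h|\ \text{ off }\Sigma .
\end{equation}
With $a=B_{11}=\frac\kappa2(p+\tilde p)+O(\delta)$, we have
\begin{equation}\label{G}
\begin{aligned}
G_1&=-aw_s+O(\eta)|\nabla w|,\\
G\cdot Dw&=-aw_s^2+|\nabla'w|^2+O(\eta)|\nabla w|^2 .
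\end{aligned}
\end{equation}
The measure $\mu=2K\,dx-\partial_s(p+\tilde p)$ is nonnegative and has bounded mass on $\T^d$.

\begin{lemma}\label{meas}
In the sense of measures,
\[
|D^2\Phi|+|D^2\tilde\Phi|+|DB|\le C(dx+\mu),\qquad \partial_sB\le(C\,dx-c_0\mu)I .
\]
\end{lemma}

\begin{proof}
The matrix measure $\mathcal S=KI\,dx-D^2\Phi$ is nonnegative. By \eqref{lap} and the chain rule, $|\Delta_y\Phi|\le C\delta(dx+\tr\mathcal S)$. Hence
\[
\sum_{i\ge2}\mathcal S_{ii}\le C\,dx+C\delta\,\mathcal S_{11}.
\]
Also $|\mathcal S_{1i}|\le\varrho\mathcal S_{11}+\varrho^{-1}\mathcal S_{ii}$ for every $\varrho>0$. So, for each fixed $\varrho$ and small $\epsilon$,
\[
|D^2\Phi+\mathcal S_{11}\,e\otimes e|\le C\varrho\,\mathcal S_{11}+C_\varrho\,dx .
\]
The same holds for $\tilde\Phi$, and $\mu$ is the sum of the two measures $\mathcal S_{11}$. This proves the first inequality.

With $(\hat p,\hat\xi')=\frac12(\xi+\tilde\xi)$, we have
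\[
B=\begin{pmatrix}\kappa\hat p&(q'+\hat\xi')^T\\ q'+\hat\xi'&(\hat p-\theta)I\end{pmatrix}+\delta B_1(V,\xi,\tilde\xi),
\]
where $B_1$ is smooth. Thus $\partial_sB$ differs from $-\frac12\operatorname{diag}(\kappa,I)\mu$ by at most $C(\varrho+\delta)\mu+C_\varrho\,dx$. It remains to fix $\varrho$ small.
\end{proof}

\begin{lemma}\label{ent}
On each compact subinterval of $(s_1,s_0)$ there is, for small $\epsilon$, a function $\mathcal E(s)$ such that
\begin{align*}
\mathcal E&=\tfrac12\av{\kappa p_0w_s^2+|\nabla'w|^2}+o(1)\av{|\nabla w|^2},\\
\mathcal E'&\le-\tfrac\kappa2p_0'\av{w_s^2}+C\eta\av{|\nabla w|^2}+C\eta\delta|h-\tilde h|^2,
\end{align*}
the second relation holding in the sense of distributions.
\end{lemma}

\begin{proof}
Let $\mathcal F=\frac1{2\delta}|\xi'|^2-F(V,\xi,h)$, so that $J=D_\xi\mathcal F$. We claim that
\begin{equation}\label{entropy}
\dv(\mathcal Fe-pJ)\le\mathcal F_V\,V_s .
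\end{equation}
By the chain rule, $\dv J=0$ and $\partial_s\xi=Dp$, the diffuse parts of the two sides agree.

At a jump point with unit normal $\nu$, semiconcavity gives $\xi^+=\xi^--\lambda\nu$ with $\lambda>0$. Let $\varphi(t)=\mathcal F(V,\xi^--t\nu)$. Continuity of $J\cdot\nu$ means that $\varphi'(0)=\varphi'(\lambda)$. So $\varphi''=\delta^{-1}|\nu'|^2+O(1)$ vanishes somewhere in $[0,\lambda]$, and $\nu'=O(\eta)$. Orient $\nu$ so that $\nu_1>0$. Then $\varphi'''=\kappa+O(\eta)>0$, so $\varphi'$ is convex. The jump part of the left side of \eqref{entropy} therefore has density
\[
\nu_1\int_0^\lambda\big(\varphi'(t)-\varphi'(0)\big)\,dt\le0 .
\]
This proves the claim.

For a function $A$ of $\xi$, write $A(\xi|\tilde\xi)=A(\xi)-A(\tilde\xi)-D_\xi A(\tilde\xi)Dw$. Let $\tilde{\mathcal F}$ and $\tilde J$ be the values at $(V,\tilde\xi,h)$, so that $\dv\tilde J=\dv R$. We have
\[
\mathcal F(\xi|\tilde\xi)e-w_sG=(\mathcal Fe-pJ)+\tilde pJ-(\tilde{\mathcal F}+\tilde J\cdot Dw)e+w_s\tilde J .
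\]
Away from $\Sigma$ the function $\tilde\Phi$ is $C^2$. By \eqref{entropy}, the divergence of this field is at most
\[
D\tilde p\cdot J(\xi|\tilde\xi)+V_s\,\mathcal F_V(\xi|\tilde\xi)+w_s\dv R .
\]
By \eqref{est}, the first two terms add up to $-\frac\kappa2p_0'w_s^2+O(\eta)|\nabla w|^2$. The last is estimated by \eqref{diff}. The first component of the field is
\[
\tfrac\kappa6(2p+\tilde p)w_s^2+\tfrac12|\nabla'w|^2+O(\eta)|\nabla w|^2 .
\]
Let $\mathcal E$ be its mean over $Y$, and apply Lemma~\ref{apriori}.
\end{proof}

\subsection{The estimate near the shock}
For small $r>0$, let $\Omega_r=(s_1+\frac r2,s_0-\frac r2)\times Y$. Normalize $w$ to have zero mean on $\Omega_r$, and put
\[
\cN^2=\int_{\Omega_r}|\nabla w|^2+\delta|h-\tilde h|^2 .
\]
Then $\|w\|_{L^2(\Omega_r)}\le C\cN$, and $|R|+|DR|\le C\eta\cN$ off $\Sigma$.

\begin{lemma}\label{slab}
For each sufficiently small fixed $r$, and for small $\epsilon$,
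\[
\int_{|s-s_0|<r/2}w^2+\int_{r/4<s-s_0<r/2}|\nabla w|^2+|h-\tilde h|^2\le C_r\cN^2 .
\]
\end{lemma}

\begin{proof}
In this proof $C$ and $c_0$ do not depend on $r$. Take $r$ small enough that $Kr\le p_*/8$ and that, for small $\epsilon$:
\begin{itemize}
\item $|\tilde p|\ge\frac78p_*$ for $|s-s_0|\le r$, and $\tilde p$ has the sign of $\sigma-s$ there;
\item $|p|\ge\frac78p_*$ for $r/4\le|s-s_0|\le r$, and $p$ has the sign of $s_0-s$ there.
\end{itemize}
This is possible by \eqref{est} and Lemma~\ref{apriori}.

Choose $s_a\in(s_0-r,s_0-\frac r2)$ and $s_b\in(s_0+\frac r2,s_0+r)$ such that
\[
\mathcal A^2:=\cN^2+\av{w^2+|\nabla w|^2}(s_a)+\av{w^2+|\nabla w|^2}(s_b)\le C_r\cN^2 .
\]
We choose them outside the null set of sections on which $\xi$ differs from its one-sided traces. Put
\[
S=(s_a,s_b)\times Y,\qquad T=\int_Sw^2+\mathcal A^2 .
\]
We will show that $\int_Sw^2\le CrT$.

\textbf{Step 1. Testing with a primitive.} Let $W(s,y)=\int_{s_a}^sw$. Take $\tau=s_b$ or almost any $\tau\in(s_a,s_b)$. We test \eqref{diff} on $S_\tau=(s_a,\tau)\times Y$ with $\varphi=W-W(\tau,\cdot)$. This gives
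\[
\int_{S_\tau}(G+R)\cdot D\varphi=\av{(G_1+R_1)(s_a)\,W(\tau)}=O(T).
\]
Since $Dw=\partial_sD\varphi$, integration by parts on almost every line $y=\text{const}$ gives
\begin{multline*}
2\int_{S_\tau}G\cdot D\varphi=-\av{|\nabla'W|^2+aw^2}(\tau)\\
+\av{BD\varphi\cdot D\varphi}(s_a)+\int_{S_\tau}(\partial_sB)D\varphi\cdot D\varphi .
\end{multline*}
Using Lemma~\ref{meas}, $\varphi_s=w$ and $D_y=\eta\nabla'$, we obtain
\begin{multline*}
\av{|\nabla'W|^2+aw^2}(\tau)+c_0\int_{S_\tau}w^2d\mu\\
\le CT+C\delta\av{|\nabla'W|^2}(\tau)+C\delta\int_S|\nabla'W|^2 .
\end{multline*}
The second term on the right is absorbed. Integration in $\tau$ then gives $\int_S|\nabla'W|^2\le CT$. Hence $\av{aw^2}(\tau)+c_0\int_{S_\tau}w^2d\mu\le CT$. Integrating this in $\tau$, and also taking $\tau=s_b$, we find
\begin{equation}\label{step1}
\int_Saw^2\le CrT,\qquad\int_Sw^2d\mu\le CT .
\end{equation}

\textbf{Step 2. The region between the two transitions.} Let $\mu_y$ be the slice of $\mu$ on the line through $y$, and put $\mathcal D(y)=\int_{(s_a,s_b)}w^2d\mu_y$. By \eqref{step1}, $\av{\mathcal D}\le CT$.

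For almost every $y$, the function $p-K(s-s_0)$ is nonincreasing in $s$. Let $\tau_1\le\tau_2\le\tau_3$ be points of $(s_a,s_b)$, measurable in $y$, at which it crosses the levels $p_*/2$, $0$ and $-p_*/2$, possibly by a jump. Each of the sets $[\tau_1,\tau_2]$, $[\tau_2,\tau_3]$ and $\{\sigma(y)\}$ has $\mu_y$-measure at least $p_*/2$. So each contains a point where $w^2\le C\mathcal D(y)$.

If $\tau_2<\sigma$, then $w_s\le-p_*/4$ on $(\tau_1,\sigma)$, so $w$ is monotone there. If $\tau_2>\sigma$, then $w_s\ge p_*/4$ on $(\sigma,\tau_3)$. It follows that
\begin{equation}\label{step2}
w^2\le C\mathcal D(y)\ \text{ for }\tau_2<s<\sigma,\qquad (\tau_2-\sigma)_+^2\le C\mathcal D(y).
\end{equation}
Moreover $a\ge c_0$ on $S^-=S\cap\{s<\min(\sigma,\tau_2)\}$, and $a\le-c_0$ on $S^+=S\cap\{s>\max(\sigma,\tau_2)\}$.

\textbf{Step 3. The region behind $\Sigma$.} Let $b=(s-\sigma(y))_+$, and test \eqref{diff} on $S$ with $bw$. We integrate the term containing $R$ by parts, using that $b=0$ on $\Sigma$. Since $B$ is symmetric, we get
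\[
\int_Sb\,G\cdot Dw\le CT-\tfrac12\int_SX\cdot D(w^2),\qquad X=\delta^{-1}(0,D_yb)-B\,Db .
\]
Recall that $\|\sigma-s_0\|_{C^2}\le C\delta$, and that $\mu$ dominates a fixed multiple of the surface measure on $\Sigma$. With Lemma~\ref{meas}, this gives $|X|\le C$ and $|\dv X|\le C(dx+\mu)$. After an integration by parts, \eqref{step1} shows that $\int_Sb\,G\cdot Dw\le CT$.

On $S^+$ we have $G\cdot Dw\ge c_0|\nabla w|^2$, by \eqref{G}. For $\sigma<s<\tau_2$ we have $G\cdot Dw\ge|\nabla w|^2-C$, because $Dw$ and $B$ are bounded. Therefore, by \eqref{step2},
\begin{equation}\label{step3}
\int_Sb|\nabla w|^2\le CT+C\av{(\tau_2-\sigma)_+^2}\le CT .
\end{equation}
Hardy's inequality $\int_\sigma^{s_b}w^2\,ds\le2(bw^2)(s_b)+4\int_\sigma^{s_b}b^2w_s^2\,ds$, together with $b\le2r$, now gives
\[
\int_{S\cap\{s>\sigma\}}w^2\le CrT .
\]

\textbf{Step 4. Conclusion.} The last bound and \eqref{step2} give $\int_{S\setminus S^-}w^2\le CrT$. By \eqref{step1},
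\[
c_0\int_{S^-}w^2\le\int_Saw^2+C\int_{S\setminus S^-}w^2\le CrT .
\]
So $\int_Sw^2\le CrT$, and $T\le2\mathcal A^2$ when $r$ is small. With \eqref{step3}, this bounds the two integrals in the statement.

The second equation of \eqref{sys} gives
\[
h-\tilde h=\int_{\T^d}\Gamma\cdot Dw+O(\delta)|h-\tilde h|,
\]
where $\Gamma$ is a smooth function of $(V,\xi,\tilde\xi)$. The integral outside $S$ is $O(\cN)$. In $S$ we integrate by parts, using $|\dv\Gamma|\le C(dx+\mu)$. By \eqref{step1} and the Cauchy--Schwarz inequality, the result is $O(T^{1/2})$. Hence $|h-\tilde h|\le C_r\cN$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}
Fix $r<|s_1|/2$ as in Lemma~\ref{slab}. Since $p_0'(0)>0$ and $p_0>0$ on $(0,s_0]$, we can choose $\Lambda>0$, and then $\rho\in(0,|s_1|/6)$, such that
\begin{equation}\label{Lam}
p_0'+\Lambda p_0>0\quad\text{on }[-2\rho,s_0].
\end{equation}
We show that $\cN^2=o(1)\cN^2$.

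\textbf{Step 1. The flux.} By \eqref{diff}, $\iota=\av{G_1+R_1}$ does not depend on $s$. Near $s=0$, \eqref{G} and Lemma~\ref{apriori} give $|G_1|\le(C|s|+o(1))|\nabla w|$. Averaging over $|s|<\varrho$, we find
\[
|\iota|\le\big(C\varrho^{1/2}+o(1)\varrho^{-1/2}\big)\cN
\]
for every small $\varrho>0$. Thus $\iota=o(1)\cN$.

\textbf{Step 2. The subsonic region.} By Lemma~\ref{slab} and periodicity, there are sections $s'\in(s_1+\frac r4,s_1+\frac r2)$ and $s''\in(-2\rho,-\rho)$ on which $\av{|\nabla w|^2}\le C\cN^2$. The same lemma gives $|\av w(s'')-\av w(s')|\le C\cN$. We test \eqref{diff} with $w$ between these sections. By \eqref{poinc},
\[
\int_{s'<s<s''}(G+R)\cdot Dw=\Big[\iota\av w+\av{(G_1+R_1)w^\perp}\Big]_{s'}^{s''}=o(1)\cN^2 .
\]
In this region $a\le-c_0$, by Lemma~\ref{apriori}. So \eqref{G} gives
\begin{equation}\label{sub}
\int_{s_1+r/2<s<-2\rho}|\nabla w|^2=o(1)\cN^2 .
\end{equation}

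\textbf{Step 3. The sonic and supersonic regions.} Choose a nonnegative $b\in C_c^\infty((-3\rho,s_0-\frac r4))$ such that $b=\exp(-\Lambda s)$ on $[-2\rho,s_0-\frac r2]$, and $b'\le-\Lambda b$ for $s\ge s_0-\frac r2$. In the latter range $\mathcal E\ge0$ on the support of $b$. Hence $-b'\mathcal E\ge\Lambda b\mathcal E$ for all $s\ge-2\rho$.

Testing the inequality of Lemma~\ref{ent} with $b$ and using \eqref{Lam}, we obtain
\[
c_0\int_{s>-2\rho}b|\nabla w|^2\le C\int_{-3\rho<s<-2\rho}|\nabla w|^2+C\eta\cN^2 .
\]
By \eqref{sub}, the right side is $o(1)\cN^2$.

Steps 2 and 3 give $\int_{\Omega_r}|\nabla w|^2=o(1)\cN^2$, and Lemma~\ref{slab} gives $\delta|h-\tilde h|^2\le C\delta\cN^2$. Hence $\cN=0$ for small $\epsilon$. By Lemma~\ref{slab} again, $w=0$ on $\T^d$ and $h=\tilde h$. Since $u(0)=0$ and the first equation determines $m$, the two solutions coincide. \qed

\section{The convergence rate at the critical current}\label{S5}

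\begin{proof}[Proof of Theorem~\ref{T1}]
Take $(\Phi,h)$ from Proposition~\ref{shock}, normalized by $\Phi(0)=0$. Define $u_\epsilon$ and $\bar H_\epsilon$ by \eqref{scale}, and $m_\epsilon$ by \eqref{m}. By Lemma~\ref{red} this is a regular solution, and $D^2u_\epsilon\le C\delta I$.

(i). On $\Omega$, \eqref{est} and \eqref{m} give
\[
Du_\epsilon=\delta(p_0-\theta)e+O(\delta^2),\qquad m_\epsilon=1-\delta(p_0-\theta)+O(\delta^2).
\]
The domain $\Omega$ differs from $(s_1,s_0)\times Y$ by layers of width $O(\delta)$. This proves (a) and (c).

(ii). Expanding with \eqref{m} and $g''(1)=3-\kappa$, we find
\[
|P+Du_\epsilon|^2+m_\epsilon g'(m_\epsilon)=\delta\big(\kappa p+\delta\,\Theta(V,\xi,h,q,\delta)\big),
\]
with $\Theta$ smooth. On $\Omega$, the expression in parentheses is $\kappa p_0+O(\delta)$, and its $s$-derivative is $\kappa p_0'+O(\eta)$. Since $p_0$ vanishes only at $0$ and $p_0'(0)>0$, the implicit function theorem gives (b).

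(iii). The first formula in (d) is $h=h_*+O(\delta)$. By \eqref{cur} and $\frac\kappa2p_0^2+\bar V=0$,
\[
j=P_1+\delta^2\big(h+\tfrac\kappa2\theta^2\big)+O(\delta^3),\qquad P_1=1+\tfrac\kappa2\theta\delta .
\]
At $m=1$, the function $\frac{j^2}{2m^2}-g(m)$ has first derivative $-\kappa\theta\delta+O(\delta^2)$ and second derivative $\kappa+O(\delta)$. So its minimum near $m=1$ is
\[
\tfrac12j^2-g(1)-\tfrac\kappa2\theta^2\delta^2+O(\delta^3)=\bar H_\epsilon-\tfrac12|P'|^2+O(\delta^3).
\]
Undoing the normalizations $c=1$ and $\max\bar V=0$ completes the proof.
\end{proof}

\begin{Remark}
For the momenta in Theorem~\ref{T1}, dropping semiconcavity cannot improve the rate. Suppose that Lipschitz solutions satisfied $\|Du\|_{L^\infty}=o(\sqrt\epsilon)$ along a sequence $\epsilon\to0$. The first paragraph of the proof of Lemma~\ref{apriori} would still bound $h$, and we would have $D\Phi-\theta e\to0$ uniformly. Since $\av{J_1}$ is constant in $s$, the function $\bar V$ would be constant, contrary to (A2).
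\end{Remark}

\end{document}
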